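# An Exact Speed Limit for Fixed-parameter ADMM-type Methods in Nonconvex Multi-block Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Extra multiplier updates, inertial steps and Bregman terms are often added to nonconvex ADMM to make it faster. We determine how much a fixed-parameter method can gain without losing convergence. Let the nonsmooth blocks be $\rho$-weakly convex ($\rho=+\infty$ is allowed), let the smooth term have curvature in $[-\ell,L]$, let the constraint matrix have norm at most one, and suppose $\nu:=\ell+\min\{\rho,L\}>0$. Consider any method that combines proximal and gradient steps linearly, with fixed scalar coefficients, finite memory and $N$ sweeps per iteration. Suppose that it converges to a KKT point from every initial state on all coercive, locally semialgebraic problems of this class. We prove that its worst-case contraction factor on $\mu$-strongly convex quadratic problems is at least $1-12N\mu/\nu$ for every $\mu>0$. For a fixed method, the factor is at least $1-2N\mu/\nu-o(\mu)$ as $\mu\to0$. The constant $2$ is exact: a symmetric inertial ADMM with two penalty parameters converges on the whole class and approaches it for any number of blocks. Hence, when $\rho\ge L$, such methods cannot achieve Nesterov-type acceleration, and the supremum of their asymptotic speeds is exactly twice that of the proximal gradient method.

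**Keywords** nonconvex optimization; multi-block optimization; symmetric ADMM; inertial methods; lower bound; convergence rate

**2000 MR Subject Classification** 90C26; 90C30

## 1 Introduction

We study how fast a splitting method can be if it has to converge on nonconvex problems of the form

$$\min\ \sum_{i=1}^m f_i(x_i)+g(y)\qquad\text{s.t.}\quad \sum_{i=1}^mA_ix_i+y=b. \tag{1.1}$$

Write $x=(x_1,\dots,x_m)$, $f(x)=\sum_if_i(x_i)$, $A=(A_1,\dots,A_m)$ and $F(x)=f(x)+g(b-Ax)$. The variables are scaled so that $\|A\|\le1$. The function $g$ is smooth, with curvature between $-\ell$ and $L$. Each $f_i$ is proper, lower semicontinuous and $\rho$-weakly convex. The value $\rho=+\infty$ means that no convexity is assumed, as is needed for $\ell_{1/2}$, cardinality and rank penalties. The augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2. \tag{1.2}$$

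The alternating direction method of multipliers (ADMM) minimizes (1.2) block by block and then updates $\lambda$. Its symmetric, or Peaceman–Rachford, variant updates $\lambda$ twice, and has long been regarded as faster but less robust [5]. Liu, Jian and Ma [11] proposed a version for (1.1) with Bregman terms and an intermediate multiplier update after an arbitrary block. They analyzed it under the Kurdyka–Łojasiewicz (KL) property. They closed with two proposals: update the multiplier after every subproblem, and add inertia to accelerate the iteration. This leads to a question about the whole design space. *How much speed can any combination of these devices provide, if convergence on nonconvex problems is to be kept?*

The earlier nonconvex results known to us concern one family of methods at a time. Themelis and Patrinos [20] found the tight step size range of relaxed Douglas–Rachford splitting and ADMM for relaxation parameters in $(0,2]$. Sufficient conditions on inertia are given in [14, 16, 22]. Li and Lin [10] combine acceleration on convex problems with a nonconvex guarantee by comparing objective values.

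For convex and monotone problems, convergent resolvent splittings without lifting are classified in [13, 19]. Goujaud, Taylor and Dieuleveut [6] used cycles on the roots of unity to show that the heavy-ball method cannot accelerate on smooth strongly convex functions. Spiral trajectories are used in [15] to bound the rate constants of finite-memory momentum methods on that class. There, however, other fixed-parameter methods do accelerate [12]. We show that general nonconvex blocks obstruct all of them at once.

A small example shows the mechanism. Let $x^{k+1}$ be the vertex of a regular $n$-gon, $n\ge7$, that is nearest to $x^k+\theta(x^k-x^{k-1})$. If $1/(2\cos\frac{2\pi}n)<\theta\le1$, a run started at two adjacent vertices goes round the polygon forever. So this inertial projection method cannot use momentum in $(1/2,1]$. Momentum $\theta<1$ multiplies the speed of a slow mode by $1/(1-\theta)$, so the gain is at most two. It turns out that longer memory and further multiplier updates cannot improve this factor.

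The limit is approached by the following two-penalty symmetric ADMM (TSADMM).

**Step 0.** Choose $\beta>L$, $r\in[0,1)$, $\sigma>0$ and any $(x^0,y^0,\lambda^0,x^{-1})$. Put

$$\bar\beta=\beta+\ell,\qquad \eta=\max\{\beta-\rho,0\},\qquad P=\beta(I-A^\top A),\qquad \Theta=\tfrac12(P+\eta I).$$

**Step 1.** Compute

$$x^{k+1}\in\arg\min_x\Big\{\mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_{P+\sigma I}^2-\langle\Theta(x^k-x^{k-1}),x\rangle\Big\}, \tag{1.3}$$

$$\lambda^{k+\frac12}=\lambda^k-(r\bar\beta-\ell)(Ax^{k+1}+y^k-b). \tag{1.4}$$

**Step 2.** Compute

$$y^{k+1}=\arg\min_y\mathcal L_{\beta+2\ell}(x^{k+1},y,\lambda^{k+\frac12}), \tag{1.5}$$

$$\lambda^{k+1}=\lambda^{k+\frac12}-(\beta+2\ell)(Ax^{k+1}+y^{k+1}-b). \tag{1.6}$$

Increase $k$ and return to Step 1.

Three features of this scheme should be noted.

(i) The quadratic part of (1.3) is $\frac{\beta+\sigma}2\|x\|^2$. So (1.3) splits into $m$ independent proximal steps.

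(ii) For $m=1$, $\ell=0$, $\rho=+\infty$ and $A=\pm I$, it is the iteration of [11] with second relaxation factor $1$ and no Bregman term in $y$.

(iii) The two penalties amount to moving a quadratic from $f$ to $g$. Such shifts and unequal step sizes appear in [3, 9].

### 1.1 Main Contribution

Throughout, $L>0$, $0\le\ell\le L$, $0\le\rho\le+\infty$, and

$$\rho_0=\min\{\rho,L\},\qquad \nu=\ell+\rho_0>0.$$

A method is called *stationary* if it combines proximal and gradient steps linearly, with fixed scalar coefficients and finite memory. It is called *reliable* if it converges to a KKT point, from every initial state, on the coercive and locally semialgebraic problems of the class. Precise definitions are in Section 2. Let $N$ be the number of sweeps per iteration, and let $q(\mu)$ be the worst contraction factor on quadratic instances with $\nabla^2F\succeq\mu I$.

1. Every reliable stationary method satisfies $q(\mu)\ge1-12N\mu/\nu$, even if it is tuned to $\mu$. If $N=1$, then $q(\mu)\ge1-4\mu/\nu$ (Theorem 3.1).

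2. For every number of blocks,
$$\sup_{\text{reliable stationary methods}}\ \liminf_{\mu\to0}\frac{1-q(\mu)}{N\mu}=\frac2{\ell+\min\{\rho,L\}},$$
and TSADMM approaches the supremum (Corollary 3.3). For general nonconvex blocks and $\ell=L$, this is twice what relaxed ADMM can reach in the tight range of [20].

3. The same constant bounds adaptive deterministic algorithms, provided that they use no values of $f$, take proximal steps with $1/\gamma\ge\rho_0$, and always return an iterate no worse than the starting point (Theorem 3.4).

The first two bounds use only the fact that the method converges. No Lyapunov function or complexity estimate is assumed, so they cannot be overcome by a sharper convergence analysis.

The proofs borrow the description of algorithms as linear feedback systems [8], polygonal cycles [6], the construction of potentials from cyclic monotonicity [18] (see [1] for rotations), and complex analysis in the spirit of [21]. The main new step is Theorem 2.5. It shows that convergence on nonconvex problems controls the iteration matrix at *complex* values of the curvature.

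### 1.2 Notation and Elementary Results

We write $\|x\|_Q^2=\langle Qx,x\rangle$, $\Delta x^k=x^k-x^{k-1}$ (likewise for other sequences), and

$$\operatorname{prox}_{\gamma f}(z)=\arg\min_u\Big\{f(u)+\frac1{2\gamma}\|u-z\|^2\Big\}.$$

The symbol $\partial$ denotes the limiting subdifferential. A KKT point of (1.1) satisfies $A^\top\lambda\in\partial f(x)$, $\nabla g(y)=\lambda$ and $Ax+y=b$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,z\rangle=\operatorname{Re}(\bar xz)$. A function is *locally semialgebraic* if its restriction to every closed ball is semialgebraic. Proper lower semicontinuous functions of this kind have the KL property [2].

**Lemma 1.1** (Discrete Wirtinger inequality [4]). *Let $y_1,\dots,y_l\in\mathbb C$, $l\ge2$, have mean $y_*$, and put $y_{l+1}=y_1$. Then*

$$4\sin^2(\pi/l)\sum_i|y_i-y_*|^2\le\sum_i|y_i-y_{i+1}|^2.$$

**Lemma 1.2** ([12, Theorem 2.1.5]). *Let $\psi$ be convex with a $\bar\beta$-Lipschitz gradient, and let $\triangle_\psi(y,y')=\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle$. With $v=\nabla\psi(y)-\nabla\psi(y')$,*

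$$\triangle_\psi(y,y')\ge\frac{\|v\|^2}{2\bar\beta},\qquad \langle v,y-y'\rangle\ge\frac{\|v\|^2}{\bar\beta}.$$

**Lemma 1.3** ([2, Theorem 2.9]). *Let $\Phi$ be a proper lower semicontinuous KL function. Suppose that, for some $\delta,C>0$ and all $k$,*

$$\Phi(w^{k+1})+\delta\|\Delta w^{k+1}\|^2\le\Phi(w^k),\qquad \operatorname{dist}(0,\partial\Phi(w^{k+1}))\le C\|\Delta w^{k+1}\|.$$

*If $w^k\to w^*$ and $\Phi(w^k)\to\Phi(w^*)$ along a subsequence, then $w^k\to w^*$, $0\in\partial\Phi(w^*)$ and $\sum_k\|\Delta w^k\|<+\infty$.*

**Lemma 1.4.** *Let $M(a)$ be a square matrix that is holomorphic near the disc $|a|\le3\mu$, and let $R(a)$ be its spectral radius. Then*

$$R(0)^3\le\max_{a\in[\mu,3\mu]}R(a)\cdot\max_{|a|=3\mu}R(a)^2.$$

*Proof.* We use three classical facts; see [17]. By Vesentini's theorem, $\log R$ is subharmonic or identically $-\infty$. In the unit disc slit along $[t,1]$, the harmonic measure of the slit at $0$ is $\frac2\pi\arcsin\frac{1-t}{1+t}$, which equals $1/3$ for $t=1/3$. The two-constants theorem now gives the inequality. □

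### 1.3 Organization

Section 2 derives necessary conditions for reliability and proves the convergence of TSADMM. Section 3 contains the matching rate bounds. Section 4 compares known methods with the limit, and Section 5 discusses its scope.

## 2 Convergence Analysis

The class of problems is the following.

**Assumption H.** (i) $\|A\|\le1$.

(ii) Each $f_i$ is proper and lower semicontinuous. If $\rho<+\infty$, then $f_i+\frac\rho2\|\cdot\|^2$ is convex.

(iii) The function $g$ is continuously differentiable, and both $g+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-g$ are convex.

(iv) The functions $f_i$ and $g$ are locally semialgebraic, and $F$ is coercive.

For the lower bounds, take $A_1=-I$ and $b=0$. Freeze each block $i\ge2$ by taking $A_i=0$ and letting $f_i$ be the indicator function of $\{0\}$. Writing $f$ for $f_1$, we obtain the *model problem*

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x). \tag{2.1}$$

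The next two definitions restrict a method only on these problems.

**Definition 2.1.** A method for (1.1) is *stationary* if it acts on (2.1) as follows. Its state $\xi^k$ is a list of finitely many vectors in $\mathbb R^d$. One iteration makes a fixed finite sequence of calls. The input $z$ of a call is a fixed linear combination of the state vectors and the earlier outputs of that iteration. Depending on the call, the output is

$$\text{a point of }\operatorname{prox}_{\gamma f}(z),\qquad \operatorname{prox}_{\gamma g}(z)\ \ (\gamma\ell<1),\qquad\text{or}\qquad\nabla g(z).$$

Each proximal call has its own fixed $\gamma>0$. The new state consists of fixed linear combinations of the old state vectors and the outputs. All coefficients are real numbers independent of $d$, $f$ and $g$.

The coefficients may depend on $\rho,\ell,L$ and on a target value of $\mu$. The definition allows any number of multiplier updates at any positions, unequal penalties, relaxation, linearization and multi-step inertia. It allows quadratic Bregman terms built from $I$ and $A_i^\top A_i$. Periodic parameter schedules and restarts at fixed intervals are included by regarding a period as one iteration.

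Let $N\ge1$ be the number of calls to $f$ per iteration. For ADMM-type methods this is the number of sweeps. Calls to $g$ are not counted. Let $\gamma_j$, $z_j^k$ and $u_j^k$ be the step size, input and output of the $j$th call to $f$ in iteration $k$. Put

$$p_j^k=(z_j^k-u_j^k)/\gamma_j\in\partial f(u_j^k).$$

**Definition 2.2.** A stationary method is *reliable* if, for every model problem satisfying Assumption H and every initial state, the run is well defined and there is a point $x^*$ such that

$$u_j^k\to x^*,\qquad p_j^k\to-\nabla g(x^*),\qquad j=1,\dots,N.$$

The method may break ties between minimizers by any rule.

For ADMM, this is the usual conclusion that the primal-dual sequence converges to a KKT point.

Now fix $g=-\frac\ell2\|\cdot\|^2$, so that all calls to $g$ are linear. Substituting $u_j=z_j-\gamma_jp_j$ successively gives real matrices $S,T,C,D$ with

$$\xi^{k+1}=S\xi^k+Tp^k,\qquad u^k=C\xi^k-Dp^k. \tag{2.2}$$

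They act on each of the $d$ coordinates in the same way. The matrix $D$ is lower triangular, with diagonal $\gamma_1,\dots,\gamma_N$. The subspace $\bigcap_{i\ge0}\ker CS^i$ is $S$-invariant and has no influence on the calls to $f$. Passing to the quotient, we may assume that

$$\bigcap_{i\ge0}\ker CS^i=\{0\}. \tag{2.3}$$

For $a\in\mathbb C$, the relation $p^k=(a+\ell)u^k$ turns (2.2) into $\xi^{k+1}=M(a)\xi^k$, where

$$M(a)=S+(a+\ell)\,T\big(I+(a+\ell)D\big)^{-1}C. \tag{2.4}$$

For $a>0$, this is the iteration on the scalar test problem

$$Q_a:\qquad f(x)=\frac{a+\ell}2x^2,\qquad g(x)=-\frac\ell2x^2,\qquad F(x)=\frac a2x^2.$$

**Lemma 2.3.** *A reliable stationary method has the following properties.*

(i) *$1/\gamma_j\ge\rho_0$ for all $j$. Hence $M$ is holomorphic on $\mathbb C\setminus(-\infty,-\nu]$.*

(ii) *If $\xi$ is an eigenvector of $M(a)$, then $v=(I+(a+\ell)D)^{-1}C\xi\ne0$.*

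(iii) *The number $1$ is an eigenvalue of $M(0)$.*

*Proof.* (i) Take $d=1$ and $g(x)=\frac L2x^2$. Let $f(x)=-\frac{\rho_0}2x^2$ on $[-1,1]$ and $f=+\infty$ elsewhere. Suppose that $1/\gamma_j<\rho_0$. Then the $j$th subproblem is strictly concave on $[-1,1]$, so $u_j^k=\pm1$. Comparing the two endpoints gives $u_j^kz_j^k\ge0$. By reliability, $u_j^k\to x^*=\pm1$ and $z_j^k\to(1-\gamma_jL)x^*$. Hence $1/\gamma_j\ge L\ge\rho_0$, a contradiction. The possible poles of $M$ are the points $-\ell-1/\gamma_j\le-\nu$.

(ii) If $C\xi=0$, then $S\xi=M(a)\xi$ is a multiple of $\xi$. So $CS^i\xi=0$ for all $i$, contrary to (2.3).

(iii) Take $d=1$ and $g(x)=-\frac\ell2x^2$, and let $f$ be the indicator function of $\{1\}$. Then $u^k=\mathbf 1$ and $p^k\to\ell\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$. By (2.2), $CS^i\xi^k$ is a fixed linear function of $u^{k+i},p^k,\dots,p^{k+i}$. It therefore converges for every $i$. By (2.3), $\xi^k$ converges to some $\xi$. In the limit,

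$$C\xi=(I+\ell D)\mathbf 1\ne0,\qquad \xi=S\xi+\ell T\mathbf 1=M(0)\xi.\qquad\square$$

For nonreal $a$, the planar field $x\mapsto ax$ is not a gradient. On a sufficiently sparse set, however, it agrees with the subgradients of a weakly convex function. Given $a$ and $\nu_1\in(0,\nu)$, define the cost

$$c(x,z)=\langle ax,x-z\rangle+\frac{\nu_1}2|x-z|^2. \tag{2.5}$$

**Lemma 2.4** (Interpolation). *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $a\in\mathbb K$. Let $X\subset\mathbb K$ be nonempty, with finitely many points in each bounded set. Suppose that $V:X\to\mathbb R$ and $\varepsilon>0$ satisfy*

$$V(x)\le c(x,z)+V(z),\qquad V(x)\ge\varepsilon|x|^2\qquad(x,z\in X). \tag{2.6}$$

*Then there is a model problem on $\mathbb K$, with $g=-\frac\ell2|\cdot|^2$ and satisfying Assumption H, such that $F=V$ on $X$ and*

$$\operatorname{prox}_{\gamma f}\big(x+\gamma(a+\ell)x\big)=\{x\}\qquad\text{whenever }x\in X,\ \gamma>0,\ 1/\gamma\ge\rho_0. \tag{2.7}$$

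*If $X$ is finite, then $f$ is the maximum of finitely many quadratic functions.*

*Proof.* Choose $\nu_2\in(\nu_1,\nu)$ and put

$$F_x(z)=V(x)+\langle ax,z-x\rangle-\frac{\nu_2}2|z-x|^2,$$

$$F(z)=\max\Big\{\varepsilon|z|^2,\ \sup_{x\in X}F_x(z)\Big\},\qquad f=F+\frac\ell2|\cdot|^2.$$

Fix $o\in X$. By (2.6),

$$F_x(z)\le V(o)+c(x,o)-c(x,z)-\frac{\nu_2-\nu_1}2|z-x|^2.$$

For $z$ in a bounded set, $c(x,o)-c(x,z)=O(1+|x|)$. So $F_x\to-\infty$ uniformly on that set as $|x|\to\infty$. Thus $F$ is a maximum of finitely many quadratics on every ball. It is coercive, and $F+\frac{\nu_2}2|\cdot|^2$ is convex. Hence $f+\frac{\rho_0}2|\cdot|^2=F+\frac\nu2|\cdot|^2$ is convex, and Assumption H holds.

For $z\in X$, (2.6) gives $F_x(z)\le V(z)=F_z(z)$ and $\varepsilon|z|^2\le V(z)$. So $F=V$ on $X$.

Finally, replace $F$ by $F_x$ in the proximal objective in (2.7). The result is a quadratic minorant that touches the objective at $x$. Its gradient vanishes at $x$, and its curvature is $\ell+1/\gamma-\nu_2>0$. So $x$ is the unique minimizer. □

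**Theorem 2.5** (Cycles and spirals). *Consider a reliable stationary method. Let $a\in\mathbb C$ with $|a|<\nu$, and let $\zeta$ be an eigenvalue of $M(a)$.*

(i) *If $\zeta=e^{2\pi\mathrm i/n}$ with an integer $n\ge2$, then $|a|\ge\nu\sin\dfrac\pi{nN}$.*

(ii) *If $|\zeta|>1$, then $|a|\ge\dfrac\nu{4N}\big(1-|\zeta|^{-2}\big)$.*

*Proof.* Let $\xi$ be an eigenvector for $\zeta$, and let $v\ne0$ be as in Lemma 2.3(ii). The sequences

$$\xi^k=\zeta^k\xi,\qquad u^k=\zeta^kv,\qquad p^k=(a+\ell)u^k$$

satisfy (2.2) in the plane $\mathbb C$, and $u^k$ does not converge.

Suppose that a set $X$ as in Lemma 2.4 contains all the points $u_j^k$ and carries a function $V$ satisfying (2.6). By Lemma 2.3(i) and (2.7), these sequences are then the unique run from $\xi$ on the interpolating problem. This contradicts reliability. We construct such $X$ and $V$ whenever the asserted inequality fails.

The cost of a chain or cycle of points $y_i$ is the sum of $c(y_i,y_{i+1})$ over its steps. Let $E^2$ be the sum of $|y_i-y_{i+1}|^2$ over the same steps. The steps of a cycle sum to zero, so the mean of the $y_i$ may be subtracted in the first factor of $\sum_i\langle ay_i,y_i-y_{i+1}\rangle$. By the Cauchy–Schwarz inequality and Lemma 1.1, a cycle of $l\ge2$ points has cost at least

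$$\Big(\frac{\nu_1}2-\frac{|a|}{2\sin(\pi/l)}\Big)E^2. \tag{2.8}$$

(i) If the inequality fails, choose $\nu_1\in(0,\nu)$ with $|a|\le\nu_1\sin\frac\pi{nN}$. The set $X=\{\zeta^kv_j:k\ge0,\ 1\le j\le N\}$ has at most $nN$ points. By (2.8), every cycle of distinct points of $X$ has nonnegative cost. So deleting cycles from a chain does not increase its cost.

Fix $o\in X$, and let $V(x)$ be the least cost of a chain in $X$ from $x$ to $o$. This number is finite and satisfies the first inequality in (2.6). Adding a constant gives the second.

(ii) Put $\Lambda=N/(1-|\zeta|^{-2})$. If the inequality fails, choose $\nu_1\in(4\Lambda|a|,\nu)$. Let

$$X=\{0\}\cup\{\zeta^kv_j:k\ge0,\ 1\le j\le N\}.$$

Summing $N$ geometric series gives

$$\sum_{x\in X,\ |x|\le t}|x|^2\le\Lambda t^2\qquad(t\ge0).$$

Consider a chain or cycle of distinct points of $X$. Put $Y^2=\sum_i|y_i|^2$, $t=\max_i|y_i|$ and $t_0=\min_i|y_i|$. Then $Y^2\le\Lambda t^2$, and the Cauchy–Schwarz inequality gives

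$$\sum_i\big||y_i|^2-|y_{i+1}|^2\big|\le2EY. \tag{2.9}$$

For a chain ending at $0$, the left side of (2.9) is at least $t^2$. The same holds for a cycle of $l\ge2\Lambda$ points. Indeed, $lt_0^2\le\Lambda t^2$ gives $t_0^2\le t^2/2$, and the left side is at least $2(t^2-t_0^2)$.

In both cases $Y^2\le2\Lambda EY$, so $Y\le2\Lambda E$. The cost is therefore at least

$$\frac{\nu_1}2E^2-|a|YE\ge\Big(\frac{\nu_1}2-2\Lambda|a|\Big)E^2\ge\varepsilon Y^2,\qquad \varepsilon:=\frac{\nu_1-4\Lambda|a|}{8\Lambda^2}>0. \tag{2.10}$$

For a cycle with $2\le l<2\Lambda$, we have $1/(2\sin(\pi/l))\le l/4<\Lambda/2$. Its cost is nonnegative by (2.8).

Thus all cycles of distinct points have nonnegative cost. Let $V(x)$ be the infimum of the costs of chains in $X$ from $x$ to $0$. It satisfies the first inequality in (2.6). Deleting cycles and applying (2.10) gives $V(x)\ge\varepsilon|x|^2$. □

We now turn to TSADMM on the full problem (1.1). Put $w^k=(x^k,y^k,\lambda^k,x^{k-1})$ and

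$$\hat{\mathcal L}(x,y,\lambda,\hat x)=\mathcal L_\beta(x,y,\lambda)+\frac12\|x-\hat x\|_\Theta^2+\frac\sigma4\|x-\hat x\|^2.$$

Under Assumption H, $f\ge\inf F-g(b-A\,\cdot)$, so $f+\frac L2\|\cdot\|^2$ has an affine minorant. Hence (1.3) has a solution. Subproblem (1.5) is strongly convex. Its optimality condition and (1.6) give

$$\lambda^k=\nabla g(y^k)\qquad(k\ge1). \tag{2.11}$$

With $e^{k+1}=Ax^{k+1}+y^k-b$, the optimality condition of (1.3) is

$$p^{k+1}:=A^\top(\lambda^k-\beta e^{k+1})-(P+\sigma I)\Delta x^{k+1}+\Theta\Delta x^k\in\partial f(x^{k+1}). \tag{2.12}$$

The estimate for the $y$-step below adapts the argument of [20, Theorem 4.1] to two penalties.

**Lemma 2.6.** *Let Assumption H hold. There is $\delta>0$, depending only on $\beta,r,\sigma,L$, such that whenever $\lambda^k=\nabla g(y^k)$,*

$$\hat{\mathcal L}(w^{k+1})+\delta\|\Delta w^{k+1}\|^2\le\hat{\mathcal L}(w^k), \tag{2.13}$$

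$$\hat{\mathcal L}(w^k)\ge F(x^k)+\frac{\beta-L}2\|Ax^k+y^k-b\|^2. \tag{2.14}$$

*Proof.* If $\eta>0$, the objective in (1.3) is $\eta$-strongly convex. In all cases, therefore, its value at $x^k$ exceeds its minimum by at least $\frac\eta2\|\Delta x^{k+1}\|^2$. We have $P+\eta I=2\Theta\succeq0$ and

$$2\langle\Theta\Delta x^k,\Delta x^{k+1}\rangle\le\|\Delta x^k\|_\Theta^2+\|\Delta x^{k+1}\|_\Theta^2.$$

It follows that

$$\mathcal L_\beta(x^{k+1},y^k,\lambda^k)+\tfrac12\|\Delta x^{k+1}\|_\Theta^2+\tfrac\sigma2\|\Delta x^{k+1}\|^2\le\mathcal L_\beta(x^k,y^k,\lambda^k)+\tfrac12\|\Delta x^k\|_\Theta^2. \tag{2.15}$$

The function $\psi=\frac\beta2\|\cdot\|^2-g$ is $(\beta-L)$-strongly convex and has a $\bar\beta$-Lipschitz gradient. Write $e=e^{k+1}$ and $\Delta y=\Delta y^{k+1}$, and put

$$v=\nabla\psi(y^{k+1})-\nabla\psi(y^k)=\beta\Delta y-\Delta\lambda^{k+1}.$$

Adding (1.4) and (1.6) gives

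$$v=(1+r)\bar\beta e+2\bar\beta\Delta y. \tag{2.16}$$

Expanding (1.2), and then using (2.16) and Lemma 1.2, we obtain

$$\begin{aligned}
&\mathcal L_\beta(x^{k+1},y^{k+1},\lambda^{k+1})-\mathcal L_\beta(x^{k+1},y^k,\lambda^k)\\
&\quad=\triangle_\psi(y^k,y^{k+1})+\langle v,e\rangle\\
&\quad=\langle v,\Delta y\rangle-\triangle_\psi(y^{k+1},y^k)+\frac{\|v\|^2}{(1+r)\bar\beta}-\frac2{1+r}\langle v,\Delta y\rangle\\
&\quad\le-\frac{1-r}{1+r}\Big(\langle v,\Delta y\rangle-\frac{\|v\|^2}{2\bar\beta}\Big)\\
&\quad\le-\frac{(1-r)(\beta-L)}{2(1+r)}\|\Delta y\|^2.
\end{aligned}$$

Together with (2.15), this shows that $\hat{\mathcal L}$ decreases by at least

$$\frac\sigma4\big(\|\Delta x^{k+1}\|^2+\|\Delta x^k\|^2\big)+\frac{(1-r)(\beta-L)}{2(1+r)}\|\Delta y\|^2.$$

Since $\|\Delta\lambda^{k+1}\|\le L\|\Delta y\|$, (2.13) follows. For (2.14), apply the inequality $g(y^k-z)\le g(y^k)-\langle\lambda^k,z\rangle+\frac L2\|z\|^2$ with $z=Ax^k+y^k-b$. □

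**Theorem 2.7** (Convergence of TSADMM). *Under Assumption H, every run of TSADMM has finite length and converges to a KKT point of (1.1). In particular, TSADMM is a reliable stationary method with $N=1$. If $x^{-1}=x^0$, $y^0=b-Ax^0$ and $\lambda^0=\nabla g(y^0)$, then $F(x^k)\le F(x^0)$ for all $k$.*

*Proof.* We apply Lemma 1.3 to $\hat{\mathcal L}$ for $k\ge1$. By (2.11), (2.13), (2.14) and coercivity, $\{w^k\}$ is bounded.

By (2.16), $\|e^{k+1}\|=O(\|\Delta y^{k+1}\|)$. By (2.11) and (2.12), $\partial\hat{\mathcal L}(w^{k+1})$ contains the vector whose $x$-component is

$$A^\top(\beta\Delta y^{k+1}-\Delta\lambda^{k+1})+\big(\Theta-P-\tfrac\sigma2I\big)\Delta x^{k+1}+\Theta\Delta x^k,$$

and whose other components are

$$\beta(e^{k+1}+\Delta y^{k+1}),\qquad -(e^{k+1}+\Delta y^{k+1}),\qquad -\big(\Theta+\tfrac\sigma2I\big)\Delta x^{k+1}.$$

The norm of this vector is $O(\|\Delta w^{k+1}\|)$.

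Let $w^{k_i}\to w^*$. Comparing $x^{k_i}$ with $x^*$ in the subproblem that defines $x^{k_i}$ gives $\limsup_if(x^{k_i})\le f(x^*)$. With lower semicontinuity, this yields $\hat{\mathcal L}(w^{k_i})\to\hat{\mathcal L}(w^*)$.

Lemma 1.3 now gives finite length and convergence to a critical point of $\hat{\mathcal L}$. This point has $\hat x=x$, so it is a KKT point. Moreover, $p^k\to A^\top\lambda^*$ by (2.12), which on a model problem is the limit required in Definition 2.2.

For the stated initialization, Lemma 2.6 applies from $k=0$, and $\hat{\mathcal L}(w^0)=F(x^0)$. This proves the last assertion. □

## 3 Convergence Rate

Consider an instance in which the $f_i$ and $g$ are quadratic and $F$ is strongly convex; frozen blocks are allowed and are disregarded. The *contraction factor* of a method is the supremum, over initial states, of $\limsup_k\epsilon_k^{1/k}$. Here $\epsilon_k$ is the largest error of a point produced by an $f$-subproblem in iteration $k$.

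Let $q(\mu)$ be the supremum of this factor over all such instances that satisfy Assumption H and $\nabla^2F\succeq\mu I$. The *speed* of the method is

$$\liminf_{\mu\to0}\frac{1-q(\mu)}{N\mu}.$$

Let $R(a)$ be the spectral radius of $M(a)$. Taking real and imaginary parts of an eigenvector, and using Lemma 2.3(ii), shows that the contraction factor on $Q_a$ equals $R(a)$. Thus $q(\mu)\ge\sup_{a\ge\mu}R(a)$.

**Theorem 3.1** (Speed limit). *Every reliable stationary method satisfies the following bounds.*

(i) *For every $\mu>0$,*

$$q(\mu)\ge\max_{a\in[\mu,3\mu]}R(a)\ge1-\frac{12N\mu}\nu.$$

(ii) *As $\mu\to0$ with the method fixed,*

$$q(\mu)\ge R(\mu)\ge1-\frac{2N\mu}\nu-o(\mu).$$

(iii) *If $N=1$, then $q(\mu)\ge1-4\mu/\nu$ for every $\mu>0$.*

*Proof.* (i) We may assume that $12N\mu<\nu$. By Lemma 2.3, $M$ is holomorphic near the disc $|a|\le3\mu$, and $R(0)\ge1$. Theorem 2.5(ii) gives

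$$R(a)^2\le(1-12N\mu/\nu)^{-1}\qquad(|a|=3\mu).$$

The assertion follows from Lemma 1.4.

(ii) Since $1$ is an eigenvalue of $M(0)$, the Puiseux expansion [7, Chapter II] gives an integer $\alpha\ge1$ and a function $\zeta(t)$, holomorphic near $0$, such that $\zeta(0)=1$ and $\zeta(t)$ is an eigenvalue of $M(t^\alpha)$. If $\zeta\equiv1$, there is nothing to prove. Otherwise,

$$\zeta(t)=1+c_0t^l+O(t^{l+1}),\qquad c_0\ne0,\quad l\ge1.$$

By the open mapping theorem, there are $t_n\to0$ with $\zeta(t_n)=e^{2\pi\mathrm i/n}$ for all large $n$. Then $|c_0||t_n|^l\sim2\pi/n$. Theorem 2.5(i) gives $|t_n|^\alpha\ge\nu\sin\frac\pi{nN}$. Therefore

$$\limsup_{n\to\infty}|c_0||t_n|^{l-\alpha}\le\frac{2N}\nu.$$

So either $l>\alpha$, or $l=\alpha$ and $|c_0|\le2N/\nu$. In both cases $|\zeta(\mu^{1/\alpha})-1|\le2N\mu/\nu+o(\mu)$, which proves (ii).

(iii) We may assume that $q(\mu)<1$. Fix $q\in(q(\mu),1)$. Since $TC$ has rank at most one, there are polynomials $U$ and $W$, with $W(0)=-\gamma_1\ne0$, such that

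$$\big(1+\gamma_1(a+\ell)\big)\det\big(I-wM(a)\big)=U(w)-aW(w).$$

The right side has no zero with $|w|<1/q$ and $a\ge\mu$. So $U$ and $W$ have no common zero in this disc, and $\varphi=U/W$ omits $[\mu,+\infty)$ there. Near a pole, $\varphi$ would take all large values. Hence it is holomorphic in the disc. By Lemma 2.3(iii), $\varphi(1)=0$.

For large $n$, the matrix $M(\varphi(e^{-2\pi\mathrm i/n}))$ has the eigenvalue $e^{2\pi\mathrm i/n}$. Theorem 2.5(i) gives

$$|\varphi(e^{-2\pi\mathrm i/n})|\ge\nu\sin\frac\pi n=\frac\nu2\,|e^{-2\pi\mathrm i/n}-1|.$$

Thus $|\varphi'(1)|\ge\nu/2$. The function

$$\chi(a)=\frac{1-\sqrt{1-a/\mu}}{1+\sqrt{1-a/\mu}}$$

maps $\mathbb C\setminus[\mu,+\infty)$ into the unit disc, with $\chi(0)=0$ and $\chi'(0)=1/(4\mu)$. The Schwarz–Pick lemma on the disc $|w|<1/q$ yields

$$\frac\nu{8\mu}\le|(\chi\circ\varphi)'(1)|\le\frac q{1-q^2}\le\frac1{2(1-q)}.$$

Letting $q\downarrow q(\mu)$ proves (iii). □

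**Remark.** (i) By part (i) and Bernoulli's inequality, $q(\mu)^k\le1/2$ requires $Nk\ge\nu/(24\mu)$ sweeps. For $\rho\ge L$ this is of order $L/\mu$, whereas order $\sqrt{L/\mu}$ is attainable in convex optimization.

(ii) Slow instances occur among ordinary convex problems. Let $\rho\ge L$. A reliable method is also reliable for the subclass $\ell=0$, where $\nu=L$. In that subclass, $Q_a$ is the first coordinate of the ridge regression problem $\min\frac a2\|x\|^2+\frac L2x_2^2$ on $\mathbb R^2$.

(iii) Parts (ii) and (iii) use reliability only for runs with bounded $\{u^k\}$, on semialgebraic problems in dimension at most two.

**Theorem 3.2** (Rate of TSADMM). *Define $h>0$ by*

$$\frac1h=\frac{\beta+\ell}{1+r}+\sigma-\frac\eta2. \tag{3.1}$$

*Then TSADMM satisfies $q(\mu)\le1-h\mu+O(\mu^{3/2})$ as $\mu\to0$. The implied constant and the range of $\mu$ depend only on $\beta,r,\sigma,\rho,\ell,L$.*

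*Proof.* The iteration is affine. After translating the KKT point to the origin, we may take $b=0$, $f(x)=\frac12x^\top Hx$ and $g(y)=\frac12y^\top Gy$. Then

$$H+A^\top GA\succeq\mu I,\qquad 0\preceq\tilde G:=G+\ell I\preceq\bar\beta I,$$

and $H\succeq-\rho I$ if $\rho$ is finite. All implied constants below are independent of the data and the dimensions.

By Theorem 2.7, every eigenvalue $\zeta$ of the iteration has $|\zeta|<1$. It suffices to treat small $\mu$ and eigenvalues with $|\zeta|\ge1-h\mu\ge1/2$. An eigenvector has the form $w=(x,y,Gy,x/\zeta)$. Put $\tau=1-1/\zeta$.

*Step 1: $\tau$ is small.* Relation (2.12) gives $\|Hx\|=O(\|w\|)$. So the Hermitian extension of the quadratic form $\hat{\mathcal L}$ satisfies $|\hat{\mathcal L}(w)|=O(\|w\|^2)$. Apply (2.13) to the real and imaginary parts of the run $\zeta^kw$, and add. This gives

$$\delta|1-\zeta|^2\|w\|^2\le(1-|\zeta|^2)\hat{\mathcal L}(w).$$

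Hence $|\tau|=O(\sqrt\mu)$.

*Step 2: expansion in $\tau$.* Put $e=Ax+(1-\tau)y$. For the step from $w/\zeta$ to $w$, relations (2.16) and (2.12) become

$$(1+r)\bar\beta e=-\tau(\bar\beta I+\tilde G)y,$$

$$(H+A^\top GA)x=-A^\top(\bar\beta I-\tilde G)e-\tau(P+\sigma I-\Theta)x-\tau^2\Theta x.$$

The first equation gives $\|Ax+y\|\le3|\tau|\|y\|$. For small $\mu$, this forces $x\ne0$. Normalize $\|x\|=1$, so that $y=-Ax+O(|\tau|)$. Substituting into the second equation, we find

$$(H+A^\top GA)x+\tau Kx=O(|\tau|^2),$$

where

$$K=\frac{A^\top(\bar\beta^2I-\tilde G^2)A}{(1+r)\bar\beta}+\frac P2+\Big(\sigma-\frac\eta2\Big)I.$$

Define the real numbers $a=\bar x^\top(H+A^\top GA)x\ge\mu$ and $\kappa=\bar x^\top Kx$. Then

$$a=-\tau\big(\kappa+O(|\tau|)\big). \tag{3.2}$$

In particular, $a=O(|\tau|)$.

*Step 3: bounds on $\kappa$.* With $t=\|Ax\|^2\in[0,1]$, we have

$$\kappa\le\frac{\bar\beta}{1+r}\,t+\frac\beta2(1-t)+\sigma-\frac\eta2\le\frac1h.$$

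If $\eta=0$, then $\kappa\ge\sigma$. If $\eta=\beta-\rho>0$, use $\bar\beta^2I-\tilde G^2\succeq\bar\beta(\beta I-G)\succeq0$ and $H\succeq-\rho I$ to obtain

$$\kappa\ge\sigma+\tfrac12\big(\rho-\bar x^\top A^\top GAx\big)\ge\sigma-\frac a2.$$

In both cases $\kappa\ge\sigma/2$ for small $\mu$. So (3.2) gives $-\tau=(a/\kappa)(1+O(\sqrt\mu))$, and

$$\frac1{|\zeta|}\ge1-\operatorname{Re}\tau\ge1+h\mu\big(1-O(\sqrt\mu)\big).$$

This proves the theorem. □

**Corollary 3.3** (Exact limit). *For every number of blocks, the supremum of the speeds of reliable stationary methods is $2/\nu$. The supremum is the same among those methods that also converge on every problem (1.1) satisfying Assumption H.*

*Proof.* Theorem 3.1(ii) gives the upper bound. By Theorems 2.7 and 3.2, TSADMM converges on the whole class and has speed at least $h$. As $\beta\downarrow L$, $r\uparrow1$ and $\sigma\downarrow0$,

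$$\frac1h\to\frac{L+\ell-\max\{L-\rho,0\}}2=\frac\nu2.\qquad\square$$

The last result drops linearity and stationarity, and uses only one starting point. In exchange, it assumes a descent guarantee and a bound on the step sizes. By Theorem 2.7, TSADMM with the initialization stated there satisfies these assumptions.

**Theorem 3.4** (Adaptive algorithms). *Consider a deterministic algorithm for (2.1) that starts at $x^0\in\mathbb R\setminus\{0\}$ and has unrestricted access to $g$. Suppose that it learns about $f$ only through at most $k\ge1$ proximal points, with adaptively chosen inputs and step sizes satisfying $1/\gamma\ge\rho_0$. It returns a point $\hat x$, which is $x^0$ or one of these proximal points.*

*If $F(\hat x)\le F(x^0)$ on every one-dimensional model problem satisfying Assumption H, then on $Q_\mu$, for every $\mu>0$,*

$$|\hat x|\ge\Big(1-\frac{2k\mu}\nu\Big)|x^0|.$$

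*Proof.* Run the algorithm on $Q_\mu$, and let $X$ consist of $x^0$ and the proximal points obtained. For $x\in X$, let $J(x)$ be the least sum of squared step lengths of a chain in $X$ from $x$ to $x^0$. Some optimal chain has at most $k$ steps, so $J(x)\ge(x-x^0)^2/k$.

Fix $\nu_1\in(0,\nu)$ and put

$$V(x)=\frac\mu2x^2+\frac{\nu_1}2J(x).$$

Since $J(x)\le(x-z)^2+J(z)$ and $\frac\mu2(x^2-z^2)\le\mu x(x-z)$, condition (2.6) holds with $a=\mu$.

Lemma 2.4 gives a problem with the same $g$, on which each of the queries receives the same answer. So the algorithm returns the same $\hat x$, and its guarantee yields $V(\hat x)\le V(x^0)$. Write $\hat x=tx^0$ and let $\nu_1\uparrow\nu$. Then

$$\nu(1-t)^2\le k\mu(1-t^2).$$

Thus $|t|\le1$, and either $t=1$ or $1-t\le k\mu(1+t)/\nu\le2k\mu/\nu$. □

## 4 Examples

The comparisons in this section are exact calculations.

### 4.1 Classical Methods

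**Proximal gradient method.** Let the step size be $\gamma<1/L$. With the notation of Theorem 3.2, the iteration matrix is $(I+\gamma H)^{-1}(I-\gamma A^\top GA)$. Taking Rayleigh quotients shows that its eigenvalues have the form

$$\frac{1-\gamma t}{1-\gamma t+\gamma a},\qquad t\in[-\ell,L],\quad a\ge\mu.$$

The worst case is $Q_\mu$, and the speed is $1/(\ell+1/\gamma)$. For $\rho\ge L$, Lemma 2.3(i) excludes $\gamma>1/L$. So the supremum of its speeds is $1/(L+\ell)$, exactly half of the limit.

**Relaxed Douglas–Rachford splitting and ADMM.** Let the step size be $\gamma$ and the relaxation parameter be $\omega\in(0,2)$. The tight nonconvex range in [20] is

$$\gamma<\min\Big\{\frac1L,\frac{2-\omega}{2\ell}\Big\}.$$

For $f(x)=\frac\mu2x^2$ and $g=0$, the iteration multiplies the error by $1-\omega\gamma\mu/(1+\gamma\mu)$. So the speed is at most $\omega\gamma$. For $\ell=L$, this is at most $1/(2L)$, whereas TSADMM approaches $1/L$.

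**Proximal gradient method with extrapolation.** Let $\rho=0$ and $\ell>0$. Take step size $1/L$ and constant extrapolation $\theta\in[0,1)$. On $Q_a$, the characteristic equation is

$$(L+\ell+a)\zeta^2=(L+\ell)\big((1+\theta)\zeta-\theta\big).$$

Hence $R(a)=1-a/((L+\ell)(1-\theta))+O(a^2)$. By Theorem 3.1(ii), reliability requires

$$\theta\le1-\frac\ell{2(L+\ell)}.$$

The threshold $\sqrt{L/(L+\ell)}$ of Wen, Chen and Pong [22] differs from this necessary bound by only $O(\ell^2/L^2)$.

### 4.2 The Partially Symmetric ADMM

Consider the method of [11], with relaxation factors $r,s$ satisfying $r+s>0$ and the intermediate update after block $j$. Take the Bregman kernels $\frac{\sigma_i}2\|\cdot\|^2$ and $\frac{\hat\sigma}2\|\cdot\|^2$. Freeze all blocks except a scalar block $i$, and let $A_i=1$, $f_i(x)=\frac a2x^2$, $g=0$ and $b=0$.

Suppose first that $i\le j$. For a run $\zeta^k(x,y,\lambda)$, put $\tau=1-1/\zeta$, $e_1=x+y/\zeta$ and $e_2=x+y$. The iteration reads

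$$ax=\frac\lambda\zeta-\beta e_1-\sigma_i\tau x,\qquad \frac\lambda\zeta=r\beta e_1+\beta e_2+\hat\sigma\tau y,\qquad \tau\lambda=-\beta(re_1+se_2).$$

For $x=1$ and small $\tau$, the last two equations give

$$e_1=\frac{s\tau}{r+s}+O(\tau^2),\qquad e_2=-\frac{r\tau}{r+s}+O(\tau^2).$$

The first equation then gives $a=-\kappa_i\tau+O(\tau^2)$, where

$$\kappa_i=\beta\Big(1-\frac{rs}{r+s}\Big)+\sigma_i+\hat\sigma.$$

If $\kappa_i\ne0$, there is thus an eigenvalue $1-a/\kappa_i+O(a^2)$. For $i>j$, the two multiplier updates merge into one, and $\kappa_i=\beta+\sigma_i+\hat\sigma$. Classical ADMM has $\kappa_i=\beta$.

On these instances, the intermediate update therefore helps only the blocks that precede it. Moreover, condition (2.3) of [11] requires $\hat\sigma>2\beta|rs|/(r+s)$, which makes $\kappa_i>\beta$. So that condition gives up more speed than the extra update provides. TSADMM avoids this loss because it needs no Bregman term in $y$.

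## 5 Concluding Remarks

For fixed-parameter linear splitting methods that converge from every initial state under Assumption H, the supremum of the asymptotic speed per sweep is $2/(\ell+\min\{\rho,L\})$. Two multiplier updates, two penalties and one inertial term suffice to approach it. Within this class, neither a multiplier update after every subproblem nor a more elaborate inertial rule can go further. This answers, in terms of worst-case asymptotic speed, the question raised by the closing proposals of [11].

We do not claim that the constants $12$ and $4$ in Theorem 3.1, which also apply to methods tuned to $\mu$, are optimal. By Corollary 3.3, neither can be replaced by a number below $2$.

Non-quadratic Bregman kernels and non-periodic parameter schedules are covered only when they satisfy the assumptions of Theorem 3.4. Randomized methods are not covered, and neither are methods that use values of $f$. The results of [10] show that comparing objective values does allow acceleration on convex problems to coexist with a nonconvex guarantee.
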